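# Convergence of Alternating Gradient Descent for Tensor Factorization at the Parameter-Counting Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alternating gradient descent (AGD) with a fixed step size for fitting a rank-$d$ CP model to $N$ observed entries of a tensor of order $\ell\ge3$. The observed values are arbitrary, and so are their positions, provided they are evenly spread. We prove that once the model has $(1+\alpha)N$ parameters, $T=O(\alpha^{-3}\log^2N\,\log(1/\epsilon))$ iterations from a structured random initialization reduce the loss by a factor $\epsilon$, with high probability. The threshold is sharp, since almost no data can be fitted with fewer than $N$ parameters.

For fully observed cubical tensors the iteration count can be made independent of the dimension. AGD then decomposes almost every tensor in polynomial time, using at most $1+\alpha$ times the least possible number of terms. The analysis also covers smooth strongly convex losses and stochastic gradients. Its main step is a lower bound on the smallest singular value of a random CP Jacobian that is only slightly wider than square.

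## 1 Introduction

Let $\Omega\subseteq[n_1]\times\dots\times[n_\ell]$ be a set of $N$ observed positions. We consider AGD on the generalized CP objective

$$
f(X)=\sum_{a\in\Omega}\phi_a\big(F(X)_a\big),\qquad F(X)_a=\sum_{j=1}^d\prod_{i=1}^\ell X_i(a_i,j),\qquad X_i\in\mathbb R^{n_i\times d}.\tag{1}
$$

The basic case is $\phi_a(z)=\frac12(z-\mathcal A_a)^2$ for a data tensor $\mathcal A$.

For a fully observed matrix of rank $r$, Ward and Kolda [WK23] showed that width $d=(1+\alpha)r$ and a suitable random initialization give AGD a dimension-free linear rate. They proposed the matrix problem as a model for generalized CP decomposition [HKD20] and its stochastic version [KH20]. We ask whether an arbitrarily small relative excess of parameters is also enough for tensors.

Their proof keeps one factor almost fixed, so that the other solves a linear regression. For an $n\times\dots\times n$ tensor, this approach uses only $nd$ of the $\ell nd$ parameters. It can therefore fit arbitrary data only if the model has $\ell N$ parameters. To reach $(1+\alpha)N$, all $\ell$ factors must contribute, in nearly independent directions.

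We show that they can. The initialization consists of large rank-one terms that sum to zero and whose Jacobian is well conditioned. Because the sum is zero, increasing the scale does not increase the initial loss. The iterates then stay in a region where a Polyak–Łojasiewicz (PL) inequality holds. The initialization does not depend on the observed values, apart from one scale factor, and the result covers ranks from polylogarithmic in $n$ up to $n^{\ell-1}/\ell$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|X\|_F^2=\sum_i\|X_i\|_F^2$ for $X=(X_1,\dots,X_\ell)$. The index sets $V_i=[n_i]$ are regarded as disjoint, with union $V$. A position $a\in\Omega$ is identified with the set $\{a_1,\dots,a_\ell\}\subset V$.

The map $F$ is linear in each factor. Let $J_i(X)$ be the matrix of $X_i\mapsto F(X)\in\mathbb R^\Omega$, and let $K_i=J_iJ_i^\top$. Then

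$$
K_i(X)(a,b)=\mathbf 1[a_i=b_i]\sum_{j=1}^d\prod_{k\ne i}X_k(a_k,j)X_k(b_k,j).\tag{2}
$$

The gradients are $\nabla_{X_i}f=J_i(X)^\top y(X)$, where $y(X)_a=\phi_a'(F(X)_a)$.

**Assumption 1 (Observations and loss).** The order is $\ell\ge3$. Each index in $V_i$ belongs to at most $\Delta_i$ positions of $\Omega$. Each pair of distinct indices belongs to at most $D$ positions, where $D\ge1$. Set

$$
r_*=\Big(\frac1{\Delta_1}+\dots+\frac1{\Delta_\ell}\Big)^{-1}.
$$

Each $\phi_a$ is nonnegative, has a 1-Lipschitz derivative, and satisfies $(\phi_a')^2\ge2\nu\phi_a$ for a common $\nu\in(0,1]$.

Call $\Omega$ *regular* if one can take $\Delta_i=N/n_i$ for all $i$. In that case $r_*=N/(n_1+\dots+n_\ell)$, the rank at which the number of parameters equals $N$. The square loss has $\nu=1$. Any smooth strongly convex loss qualifies after subtracting its minimum and rescaling.

Constants $C,C_0,C_1,c>0$ depend only on $\ell$ and on the ratio $\max_i\Delta_i/\min_i\Delta_i$. In particular, $r_*\le\Delta_i\le Cr_*$.

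**Assumption 2 (Alternating gradient descent).** Fix $\eta>0$. The iterate $X^{t+1}$ is obtained from $X^t$ by the updates

$$
X_i\leftarrow X_i-\eta\,\nabla_{X_i}f(X),\qquad i=1,\dots,\ell,
$$

each of which uses the most recent values of the other factors.

**Assumption 3 (Initialization and key quantities).** Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$, and put $\beta=\alpha/10$. Let $q$ be the least power of two with $q^{\ell-2}\ge1/\beta$, and let $Q=\mathbb F_2^{\log_2q}$. Put $\Lambda=\log(\ell q^\ell N/\delta)$. We require

$$
r_*\ge C_0\,D\,\alpha^{-12}\Lambda^8\tag{3}
$$

for a sufficiently large $C_0$. Define

$$
\bar\Delta_i=\frac{(1+\beta)\Delta_i}{q^{\ell-1}},\qquad \bar r=\frac{(1+\beta)r_*}{q^{\ell-1}},\qquad R=\lceil(1+4\beta)\bar r\rceil,\qquad w_i=\bar\Delta_i^{1/2}\prod_{k=1}^\ell\bar\Delta_k^{-1/(2\ell-2)}.
$$

Draw independent uniform colors $\chi(v)\in Q$ and independent uniform numbers $\xi_{vj}\in[-\sqrt3,\sqrt3]$, for $v\in V$ and $j\le R$. The matrices $U_1,\dots,U_\ell$ have two families of columns:

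$$
\begin{aligned}
U_i\big(v,(j,\sigma)\big)&=w_i\,\xi_{vj}\,\mathbf 1[\chi(v)=\sigma_i], &&\sigma\in Q^\ell,\quad \sigma_1+\dots+\sigma_\ell=0,\\
U_i\big(v,(j,u)\big)&=\pm\, w_i\,\xi_{vj}\,q^{-1/\ell}(-1)^{\langle u,\chi(v)\rangle}, &&u\in Q.
\end{aligned}\tag{4}
$$

The sign is minus for $i=1$ and plus otherwise. The width is $d=R(q^{\ell-1}+q)$; a larger width can be reached by appending zero columns. Let $B\ge1$ bound the norms of all columns, and set

$$
\mu=\frac{\beta^2}{12\Lambda},\qquad L=3^\ell q^{(\ell-1)(\ell-2)/\ell}\Lambda,\qquad \tau=\frac{\nu\mu}{16\ell^2L},\qquad \rho=\frac{\sqrt\mu}{6\ell B^{\ell-2}}.
$$

The initialization is

$$
X^0=sU,\qquad s=(4L\eta)^{-1/(2\ell-2)}.
$$

**Remark 2.1.** For $z\in Q$ we have $\mathbf 1[z=0]=q^{-1}\sum_u(-1)^{\langle u,z\rangle}$. Taking $z=\sum_i\chi(a_i)$ shows that the two families in (4) cancel, so $F(U)=0$. Hence $f_0:=f(X^0)=\sum_a\phi_a(0)$ for every step size.

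## 3 Main results

**Theorem 3.1 (Main result, informal).** *Under Assumptions 1–3, the width satisfies $d\le(1+\alpha)r_*$. With probability at least $1-\delta$ over $U$, the following holds simultaneously for all data. For every step size below an explicit threshold, AGD converges to a point of zero loss, and*

$$
f(X^T)\le\epsilon f_0\qquad\text{for all}\qquad T\ge\frac{C}{\nu\alpha^3}\,\log^2\!\Big(\frac{2N}{\alpha\delta}\Big)\log\frac1\epsilon .
$$

Theorem 5.1 gives the full statement. Corollary 5.2 removes the dependence on the dimension for fully observed cubical tensors, and Corollary 5.4 treats stochastic gradients. Several comments are in order.

1. **The width is optimal for regular patterns.** If $d<r_*$, then $F$ is a polynomial map from a space of dimension less than $N$. Its image lies in a proper algebraic subset of $\mathbb R^\Omega$. For almost all data the square loss is then bounded away from zero, whatever the algorithm.

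2. **Both dense and sparse patterns qualify.** For $\Omega=[n]^\ell$ we have $r_*/D=n/\ell$, so (3) holds for large $n$. If entries are observed independently with probability $p$, Chernoff bounds give $\Delta_i=(1+o(1))pn^{\ell-1}$ and $D=O(pn^{\ell-2}+\log n)$ when $pn^{\ell-1}\gg\log n$. For fixed $\alpha$, the theorem thus applies, and is sharp, whenever $N\gg n\log^9n$.

3. **The statement is false for matrices.** A fully observed $n\times n$ matrix has $D=1$ and $r_*=n/2$, but may need $d=n$. Some restriction on $D$ is also necessary: the pattern $\{(i,j,j)\}\subset[n]^3$ has $r_*=n/3$ and again may need $d=n$.

4. **This is a theorem about fitting arbitrary data.** It does not show that a tensor of rank $r\ll r_*$ can be fitted with $O(r)$ terms, or that unobserved entries are recovered. The computed terms are large and nearly cancel. The exponents in (3) are not optimized, and we make no claim about performance at practical sizes.

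### 3.1 Contribution and prior work

The convergence argument follows [WK23]: smoothness and a PL inequality hold near the initialization, and the trajectory is too short to leave that region. Xu et al. [XWZ+24] extended the matrix result to simultaneous and accelerated updates. Scaling up a model with zero output is the lazy training mechanism of Chizat, Oyallon and Bach [COB19]. Path-length arguments of this kind, including stochastic ones, appear in [OS19]. The usual way to get zero output duplicates every term with the opposite sign, which doubles the width. For neural networks, well-conditioned Jacobians are known within polylogarithmic factors of the parameter count [MZ22].

For symmetric tensors of rank $r$, Wang et al. [WWL+20] analyze a modified gradient method with $r^{O(\ell)}\log n$ terms. Arvanitakis, Srinivas and Vijayaraghavan [ASV25] prove convergence of a parallel form of alternating least squares with $O(r^2)$ terms in order three. Neither result reaches the parameter count.

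The *existence* of short decompositions of fully observed tensors is a classical subject. Lickteig [Lic85] determined the generic rank of $n\times n\times n$ tensors. Blekherman and Teitler [BT15] showed that maximal rank is at most twice generic rank. Recently, Buczyński and Michałek [BM26] proved that the ratio tends to one for $n\times n\times n$ tensors, using regular decompositions of zero. Our initialization is an object of that kind, and we claim no novelty for the device.

We add an efficient algorithm and a treatment of arbitrary observation patterns satisfying (3). To our knowledge, no polynomial-time method was known to reach $1+\alpha$ times the parameter count. For general patterns, we do not know of an earlier proof that such fits exist.

Both advances rest on Proposition 4.2. Its proof adapts the barrier method of Batson, Spielman and Srivastava [BSS12], in the randomized form of Srivastava and Vershynin [SV13]. Our updates have high rank and $\Omega$ has no symmetry, so we control the expected resolvent as a matrix, in place of its trace. The matrix Laplace transform method [Tro12] then removes the remaining small eigenvalues.

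## 4 Preliminary lemmas

We first study the Jacobian of independent random terms, with no colors and no cancellation. Let $(\xi_v)_{v\in V}$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $W\in\mathbb R^{\Omega\times V}$ have entries

$$
W(a,a_i)=\Delta_i^{-1/2}\prod_{k\ne i}\xi_{a_k},
$$

and zeros elsewhere. Then $Z=WW^\top$ is given by

$$
Z=\sum_{i=1}^\ell Z_i,\qquad Z_i(a,b)=\frac{\mathbf 1[a_i=b_i]}{\Delta_i}\prod_{k\ne i}\xi_{a_k}\xi_{b_k}.\tag{5}
$$

Thus $\mathbb EZ=I/r_*$ and $|Z(a,b)|\le C/r_*$. Let $S_j=Z^{(1)}+\dots+Z^{(j)}$ be a sum of independent copies of $Z$. Define the deterministic linear map

$$
\Sigma(M)=r_*\,\mathbb E[ZMZ].
$$

**Lemma 4.1 (Second moments against the resolvent).** *Let $\Omega$ be as in Assumption 1, with $D\le r_*$. Let $\Lambda\ge\log(3N)$, $0<\lambda\le3$, $j\ge0$ and $G=(S_j+\lambda I)^{-1}$. There is a random variable $\zeta\ge0$, determined by $G$, such that*

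$$
\Sigma(G)\preceq\big(\|\mathbb EG\|+\zeta\big)I,\qquad (\mathbb E\zeta^\Lambda)^{1/\Lambda}\le C\lambda^{-3/2}\sqrt{\Lambda D/r_*}.
$$

Appendix B contains the proof.

**Proposition 4.2 (Smallest singular value of a random Jacobian).** *Let $\Omega$ be as in Assumption 1. Let $0<\beta\le1$ and $\Lambda\ge\log(3N)$, and suppose that $r_*\ge C_1D\beta^{-10}\Lambda^8$ for a sufficiently large $C_1$. If $R\ge(1+4\beta)r_*$, then with probability at least $1-2Ne^{-\Lambda}$,*

$$
S_R\succeq\frac{\beta^2}{12\Lambda}\,I .
$$

This is proved in Appendix C. Applying it to each color class of positions gives the next proposition, which is proved in Appendix D.

**Proposition 4.3 (Initialization).** *Under Assumptions 1 and 3, $d\le(1+\alpha)r_*$. With probability at least $1-\delta$,*

$$
F(U)=0,\qquad \sum_{i=1}^\ell K_i(U)\succeq\mu I,\qquad \max_i\|K_i(U)\|\le L.\tag{6}
$$

The spectral bounds persist in the ball $\mathcal B=\{X:\|X-sU\|_F\le s\rho\}$. They hold even if the $\ell$ Jacobian blocks are evaluated at different points, as happens during one iteration of AGD.

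**Lemma 4.4.** *Suppose (6) holds. For any $X^{(1)},\dots,X^{(\ell)}\in\mathcal B$ and $y\in\mathbb R^\Omega$,*

$$
\eta\,\|J_i(X^{(i)})\|^2\le1,\qquad \eta\sum_{i=1}^\ell\|J_i(X^{(i)})^\top y\|^2\ge\frac{\mu}{16L}\|y\|^2 .
$$

*Proof.* Each $J_i$ is homogeneous of degree $\ell-1$, so we may take $s=1$ and $\eta=1/(4L)$. Up to reordering, $J_i(X)$ is a row submatrix of $I\otimes P_i(X)$, where the $j$th column of $P_i(X)$ is $\bigotimes_{k\ne i}X_k(\cdot,j)$.

In $\mathcal B$, every column of every factor has norm at most $B+\rho\le B(1+1/\ell)$. Changing one factor at a time gives

$$
\|J_i(X)-J_i(U)\|\le\|P_i(X)-P_i(U)\|_F\le3B^{\ell-2}\sqrt\ell\,\rho=\tfrac12\sqrt{\mu/\ell}.
$$

Since $\mu\le\ell L$, it follows that $\|J_i(X)\|\le\frac32\sqrt L$. The triangle inequality also gives

$$
\Big(\sum_i\|J_i(X^{(i)})^\top y\|^2\Big)^{1/2}\ge\sqrt\mu\,\|y\|-\tfrac12\sqrt\mu\,\|y\|.
$$

Square both bounds and multiply by $\eta$. ∎

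## 5 Proofs of the main results

**Theorem 5.1.** *Under Assumptions 1–3, $d\le(1+\alpha)r_*$ and the event (6) has probability at least $1-\delta$. On this event, if*

$$
\eta\le\frac1{4L}\Big(\frac{\tau^2\rho^2L}{2f_0}\Big)^{1-1/\ell},\tag{7}
$$

*then $f(X^t)\le(1-\tau)^tf_0$ for all $t$, and $X^t$ converges to a point of zero loss in $\mathcal B$. Moreover,*

$$
1/\tau\le C\nu^{-1}\alpha^{-3+1/\ell}\Lambda^2 .
$$

*Proof.* The first sentence is Proposition 4.3. The bound on $1/\tau$ follows from $q^{\ell-2}\le2^{\ell-2}/\beta$. By the definition of $s$, condition (7) is equivalent to

$$
\frac2\tau\sqrt{2\eta f_0}\le s\rho.\tag{8}
$$

Let $X^{t,i}$ be the point after the $i$th update of iteration $t$, with $X^{t,0}=X^t$. Write

$$
J_i=J_i(X^{t,i-1}),\qquad y_i=y(X^{t,i}),\qquad g_i=J_i^\top y_{i-1}.
$$

The $i$th update changes $F$ by exactly $-\eta J_ig_i$. If $X^{t,i-1}\in\mathcal B$, smoothness and Lemma 4.4 give

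$$
f(X^{t,i})\le f(X^{t,i-1})-\frac\eta2\|g_i\|^2,\qquad \|y_i-y_{i-1}\|\le\sqrt\eta\,\|g_i\|.\tag{9}
$$

Suppose all points of iteration $t$ lie in $\mathcal B$. The second inequality in (9) and the bound $\|J_i\|\le\eta^{-1/2}$ imply $\|J_i^\top y_0\|\le\sum_{k\le i}\|g_k\|$. Using $\|y_0\|^2\ge2\nu f(X^t)$, Lemma 4.4, and the first inequality in (9), we obtain

$$
\frac{\nu\mu}{8L}f(X^t)\le\eta\sum_i\|J_i^\top y_0\|^2\le\ell^2\eta\sum_k\|g_k\|^2\le2\ell^2\big(f(X^t)-f(X^{t+1})\big).
$$

Hence $f(X^{t+1})\le(1-\tau)f(X^t)$.

We now show by induction that the iterates stay in $\mathcal B$. Suppose every point before $X^{t,i}$ does. The updates within an iteration affect different factors, so (9) gives

$$
\|X^{t,i}-X^t\|_F^2=\eta^2\sum_{k\le i}\|g_k\|^2\le2\eta f(X^t).
$$

The same estimate holds for each earlier iteration. Therefore

$$
\|X^{t,i}-X^0\|_F\le\sqrt{2\eta f_0}\sum_{k\ge0}(1-\tau)^{k/2}\le\frac2\tau\sqrt{2\eta f_0}\le s\rho,
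$$

which completes the induction. The displacements are summable, so the iterates converge, and their limit has zero loss. ∎

Theorem 3.1 follows because $\Lambda\le C\log(2N/(\alpha\delta))$. The convergence proof uses only (6) and the column bound $B$. For fully observed tensors, we can therefore build the initialization from one small instance.

**Corollary 5.2 (Dimension-free rate).** *Let $0<\alpha\le1$, $n\ge C\alpha^{-14}$ and $\Omega=[n]^\ell$, with the square loss. There is a $U$ of width at most $(1+\alpha)n^{\ell-1}/\ell$, constructible in expected polynomial time, that satisfies (6) with $\mu,L,B$ independent of $n$. For every tensor $\mathcal A$, AGD from $sU$ with step size (7) gives*

$$
\|F(X^T)-\mathcal A\|_F^2\le\epsilon\|\mathcal A\|_F^2\qquad\text{for all}\qquad T\ge C\alpha^{-3}\log(1/\epsilon).
$$

Almost every $\mathcal A$ has rank at least $n^{\ell-1}/\ell$, so this width is at most $(1+\alpha)\operatorname{rank}(\mathcal A)$.

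*Proof.* Take $m=\lceil C\alpha^{-13}\rceil$. The pattern $[m]^\ell$ satisfies (3) with $\alpha/3$ in place of $\alpha$ and with $\delta=1/2$. Draw an initialization $\hat U$ for this pattern until (6) holds, which can be checked directly. Its constants satisfy

$$
L/\mu\le C\alpha^{-3+1/\ell}\log^2(2/\alpha)\le C\alpha^{-3}.
$$

Let $p=\lceil n/m\rceil$. For each column index $j$ of $\hat U$ and each $z\in\mathbb Z_p^\ell$ with $\sum_iz_i=0$, give $U_i$ the column $\hat U_i(\cdot,j)\otimes e_{z_i}\in\mathbb R^{mp}$. Then $F(U)=0$, and the column norms are unchanged. Any $\ell-1$ coordinates of $z$ are free and determine the remaining one, so (2) gives $K_i(U)=K_i(\hat U)\otimes I$.

Keep only $n$ rows of each factor. This replaces each $K_i$ by a principal submatrix and preserves (6). The width is at most $(1+\alpha/3)(n+m)^{\ell-1}/\ell$, which is at most $(1+\alpha)n^{\ell-1}/\ell$ when $n\ge Cm/\alpha$. The proof of Theorem 5.1 now applies. ∎

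**Remark 5.3.** The column-span invariance used in [WK23] carries over. Suppose the mode-$i$ fibers of a fully observed $\mathcal A$ lie in the range of a matrix $O_i\in\mathbb R^{n_i\times r}$ with orthonormal columns. For the square loss, AGD from $(O_iX_i^0)_i$ is the image of AGD on the $r\times\dots\times r$ core tensor. So for $r\ge C\alpha^{-14}$, width $(1+\alpha)r^{\ell-1}/\ell$ suffices for every tensor of multilinear rank at most $(r,\dots,r)$, with no dependence on a condition number.

**Corollary 5.4 (Stochastic gradients).** *Suppose (6) holds, and that (7) holds with $Nf_0/\delta^2$ in place of $f_0$. Put $\omega=\mu/(16\ell L)$. Starting from $sU$, at each step draw $a\in\Omega$ and $i\in[\ell]$ uniformly and independently, and update*

$$
X_i\leftarrow X_i-\omega\eta\,\nabla_{X_i}\phi_a(F(X)_a).
$$

*After any fixed number $t\ge N\nu^{-1}\omega^{-2}\log(1/(\epsilon\delta))$ of steps, the loss is at most $\epsilon f_0$ with probability at least $1-2\delta$.*

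*Proof.* A step from $X\in\mathcal B$ changes $F$ by $-\omega\eta\,y_aK_ie_a$, a vector of norm at most $\omega|y_a|$. By smoothness and Lemma 4.4, the expected new loss is at most

$$
f-\frac{\omega^2}N\|y\|^2+\frac{\omega^2}{2N}\|y\|^2\le\Big(1-\frac{\nu\omega^2}N\Big)f.
$$

Let $E_t$ be the event that the stochastic iterates $X^0,\dots,X^t$ lie in $\mathcal B$. Then

$$
\mathbb E[f(X^t)\mathbf 1_{E_t}]\le(1-\nu\omega^2/N)^tf_0.
$$

A step from $\mathcal B$ has length at most $\omega\sqrt\eta\,|y_a|$. Also $\|y\|^2\le2f$, because the losses are nonnegative and 1-smooth. Hence

$$
\sum_{t\ge0}\mathbb E\big[\|X^{t+1}-X^t\|_F\mathbf 1_{E_t}\big]\le\omega\sqrt{\frac{2\eta f_0}N}\cdot\frac{2N}{\nu\omega^2}\le\frac2\tau\sqrt{2\eta Nf_0}\le\delta s\rho .
$$

By Markov's inequality, the iterates ever leave $\mathcal B$ with probability at most $\delta$. Applying Markov's inequality to $f(X^t)\mathbf 1_{E_t}$ finishes the proof. ∎

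## Appendix A. Non-asymptotic matrix bounds

**Proposition A.1 (Maurey–Pisier inequality [Pis86]).** *Let $g,g'$ be independent standard Gaussian vectors. Let $H$ be a $C^1$ map with bounded derivative into a finite-dimensional space, and let $\Psi$ be convex. Then*

$$
\mathbb E\,\Psi\big(H(g)-\mathbb EH(g)\big)\le\mathbb E\,\Psi\big(\tfrac\pi2H'(g)g'\big).
$$

**Proposition A.2 (Gaussian series [Tro12, Theorem 1.5]).** *Let $A_k$ be $N\times N$ matrices with $\|\sum A_kA_k^\top\|\le v$ and $\|\sum A_k^\top A_k\|\le v$. For independent standard Gaussians $g_k$,*

$$
\mathbb P\Big(\Big\|\sum_kg_kA_k\Big\|\ge t\Big)\le2Ne^{-t^2/(2v)}.
$$

*Consequently, the $L^\Lambda$ norm of $\|\sum g_kA_k\|$ is at most $C\sqrt{\Lambda v}$ for $\Lambda\ge\log(3N)$.*

**Proposition A.3 (Matrix Laplace transform [Tro12]).** *For independent bounded symmetric $N\times N$ matrices $M_j$, with probability at least $1-Ne^{-\Lambda}$,*

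$$
\sum_jM_j\preceq\sum_j\big(\mathbb Ee^{M_j}-I\big)+\Lambda I.
$$

Indeed, iterating [Tro12, Corollary 3.3] gives $\mathbb E\operatorname{tr}\exp\sum_j(M_j-\log\mathbb Ee^{M_j})\le N$. The statement follows from Markov's inequality and $\log M\preceq M-I$.

## Appendix B. Proof of Lemma 4.1

**Parity.** By (5), $Z(a,b)$ is odd in $\xi_v$ when $v$ lies in the symmetric difference $a\triangle b$, and even in $\xi_v$ otherwise. Changing the sign of $\xi_v$ in every copy conjugates $G$ by $\operatorname{diag}((-1)^{\mathbf 1[v\in a]})$ and preserves its law. Hence $\mathbb EG$ is diagonal. Also,

$$
\mathbb E[Z(a,b)Z(b',a')]=0\quad\text{unless}\quad a\cap b\ne\emptyset\ \text{ and }\ a\triangle b=a'\triangle b'.\tag{10}
$$

Split $Z=Z^{\rm d}+Z^\circ$ into its diagonal and off-diagonal parts. By (10), the mixed terms in $\Sigma$ vanish, so

$$
\Sigma(M)=r_*\mathbb E[Z^{\rm d}MZ^{\rm d}]+\Sigma^\circ(M),\qquad \Sigma^\circ(M)=r_*\mathbb E[Z^\circ MZ^\circ].
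$$

The first term has norm at most $C\|M\|/r_*$.

**The mean.** If $M$ is diagonal, then so is $\Sigma^\circ(M)$, by (10). Its entries are $r_*\sum_{b\ne a}\mathbb E[Z(a,b)^2]M(b,b)$.

At most $\Delta_i$ positions $b$ satisfy $a\cap b=\{a_i\}$, and each has $\mathbb E[Z(a,b)^2]=\Delta_i^{-2}$. At most $\ell^2D$ positions meet $a$ in two or more indices. Since $r_*\sum_i\Delta_i^{-1}=1$,

$$
\|\Sigma^\circ(\mathbb EG)\|\le(1+CD/r_*)\,\|\mathbb EG\|.
$$

As $\|G\|\le1/\lambda$, we may take

$$
\zeta=\|\Sigma^\circ(G-\mathbb EG)\|+\frac{CD}{\lambda r_*}.
$$

The second term obeys the required bound because $D\le r_*$ and $\lambda\le3$.

**Comparison with a Gaussian matrix.** Write each uniform variable as $\sqrt3(2\Phi(g_{vk})-1)$, where $\Phi$ is the normal distribution function and $g=(g_{vk})_{v\in V,\,k\le j}$ is standard Gaussian. This transformation is bounded and has bounded derivative.

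Let $P=[W^{(1)},\dots,W^{(j)}]$, so that $S_j=PP^\top$. A dot denotes the derivative in a direction $\dot g$. Row $a$ of $W^{(k)}$ has at most $\ell$ nonzero entries, and the squared derivative of each is at most $Cr_*^{-1}\sum_{v\in a}\dot g_{vk}^2$. Every $v$ lies in at most $Cr_*$ positions, so $\|\dot P\|_F\le C\|\dot g\|$.

Since $\|GP\|\le\lambda^{-1/2}$,

$$
\|\dot G\|_F=\|G(\dot PP^\top+P\dot P^\top)G\|_F\le C\lambda^{-3/2}\|\dot g\|.
$$

Conditionally on $g$, the derivative of $G$ in an independent standard Gaussian direction is therefore a centered Gaussian matrix, with covariance at most $C^2\lambda^{-3}$ times the identity. Adding an independent centered Gaussian matrix turns it into $C\lambda^{-3/2}\Gamma$, where $\Gamma$ has independent standard Gaussian entries. Proposition A.1 and Jensen's inequality give

$$
\mathbb E\|\Sigma^\circ(G-\mathbb EG)\|^\Lambda\le(C\lambda^{-3/2})^\Lambda\,\mathbb E\|\Sigma^\circ(\Gamma)\|^\Lambda.\tag{11}
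$$

**The Gaussian series.** We have $\Sigma^\circ(\Gamma)=\sum_{b,b'}\Gamma(b,b')A_{bb'}$, where

$$
A_{bb'}(a,a')=r_*\,\mathbb E[Z^\circ(a,b)Z^\circ(b',a')].
$$

These entries have size at most $C/r_*$. By (10), each row and each column of $A_{bb'}$ has at most one nonzero entry. Hence $\sum A_{bb'}A_{bb'}^\top$ is diagonal.

Fix $a$, and count the pairs $(b,b')$ for which row $a$ of $A_{bb'}$ is nonzero. We need $b\ne a$ and $b\cap a\neq\emptyset$. We also need $b'_k\in\{a_k,b_k\}$ in every mode $k$ with $a_k\ne b_k$.

- If $|a\cap b|=1$, there are at most $Cr_*$ choices of $b$. The positions $a$ and $b$ differ in $\ell-1\ge2$ modes, which leaves at most $4D$ choices of $b'$. This is the step that fails for matrices.
- If $|a\cap b|\ge2$, there are at most $\ell^2D$ choices of $b$. The two positions differ in some mode, which leaves at most $Cr_*$ choices of $b'$.

There are at most $CDr_*$ pairs in all, so $\|\sum A_{bb'}A_{bb'}^\top\|\le CD/r_*$. The same bound holds for $\sum A_{bb'}^\top A_{bb'}$, because $A_{bb'}^\top=A_{b'b}$. Proposition A.2 and (11) complete the proof. ∎

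## Appendix C. Proof of Proposition 4.2

Set

$$
\lambda=\frac{\beta^2}{12\Lambda},\qquad \gamma=\frac1\beta+1,\qquad \theta=\frac1{1+\gamma}=\frac\beta{1+2\beta},\qquad h=\frac\theta{r_*},\qquad R_1=\lceil(1+2\beta)r_*\rceil.
$$

Let $\zeta_0=C\lambda^{-3/2}\sqrt{\Lambda D/r_*}$ be the bound in Lemma 4.1. It is valid for every shift in $[\lambda,3]$. The hypothesis gives $\zeta_0\le CC_1^{-1/2}\beta^2\Lambda^{-2}$. For sufficiently large $C_1$ we therefore have

$$
\zeta_0\le e^{-1},\qquad \frac{\theta^2\zeta_0}{\lambda^2}\le\frac18,\qquad \frac h{\lambda^2}\le\frac12,\qquad R_1\le4r_*,\qquad R-R_1\ge\beta r_*.\tag{12}
$$

**Step 1: the expected resolvent stays bounded as the shift decreases.** For $0\le j\le R_1$, put

$$
\lambda_j=\lambda+(R_1-j)h\in[\lambda,3],\qquad G_j=(S_j+\lambda_jI)^{-1}.
$$

We claim that

$$
\mathbb EG_j\preceq\Big(\frac1\beta+\frac j{2R_1}\Big)I.\tag{13}
$$

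This holds for $j=0$, because $\lambda_0\ge R_1h\ge\beta$.

Assume it holds for some $j<R_1$, and let $H=(S_j+\lambda_{j+1}I)^{-1}$. The scalar inequality $x^{-1}-hx^{-2}\le(x+h)^{-1}$ gives

$$
H-hH^2\preceq G_j.
$$

Since $\|H\|\le1/\lambda$, it follows from (12) and (13) that $\mathbb EH\preceq\gamma I$. Lemma 4.1 then gives $\Sigma(H)\preceq(\gamma+\zeta)I$ with $\mathbb E\zeta\le\zeta_0$.

Write $Z^{(j+1)}=Z=WW^\top$. The Woodbury identity and the inequality $M^{-1}\succeq2\theta I-\theta^2M$, valid for $M\succ0$, yield

$$
\begin{aligned}
G_{j+1}&=H-HW(I+W^\top HW)^{-1}W^\top H\\
&\preceq H-(2\theta-\theta^2)HZH+\theta^2HZHZH.
\end{aligned}
$$

Take the expectation over $Z$, which is independent of $H$. Because $2\theta-\theta^2(1+\gamma)=\theta$,

$$
\mathbb E[G_{j+1}\mid S_j]\preceq H-hH^2+\frac{\theta^2\zeta}{r_*}H^2\preceq G_j+\frac{\theta^2\zeta}{r_*\lambda^2}I.
$$

By (12), the last coefficient has expectation at most $1/(8r_*)\le1/(2R_1)$. This proves (13).

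**Step 2: the remaining terms remove the small eigenvalues.** Let $G=G_{R_1}=(S_{R_1}+\lambda I)^{-1}$. By (13), Lemma 4.1 and Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$
\Sigma(G)\preceq(\gamma+1)I\preceq\frac3\beta I.
$$

Condition on such a $G$. For $R_1<j\le R$, let $Y_j=\frac\beta3G^{1/2}Z^{(j)}G^{1/2}\succeq0$. Then

$$
\mathbb EY_j=\frac\beta{3r_*}G,\qquad \mathbb EY_j^2=\frac{\beta^2}{9r_*}G^{1/2}\Sigma(G)G^{1/2}\preceq\mathbb EY_j.
$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-Y_j}-I\preceq-\frac12\mathbb EY_j$. Apply Proposition A.3 to the matrices $-Y_j$. With probability at least $1-Ne^{-\Lambda}$,

$$
\sum_jY_j+\Lambda I\succeq\frac12\sum_j\mathbb EY_j\succeq\frac{\beta^2}6G.
$$

Multiplying on both sides by $G^{-1/2}$ gives

$$
\frac\beta3(S_R-S_{R_1})+\Lambda(S_{R_1}+\lambda I)\succeq\frac{\beta^2}6I=2\Lambda\lambda I.
$$

The left side is at most $\Lambda(S_R+\lambda I)$. Hence $S_R\succeq\lambda I$, and the total failure probability is at most $2Ne^{-\Lambda}$. ∎

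## Appendix D. Proof of Proposition 4.3

**Width.** We have $q^{\ell-1}\le C\beta^{-2}$. For sufficiently large $C_0$, condition (3) therefore implies $\bar r\ge C_1D\beta^{-10}\Lambda^8$. In particular $R\le(1+5\beta)\bar r$, and

$$
d=Rq^{\ell-1}(1+q^{2-\ell})\le(1+5\beta)(1+\beta)^2r_*\le(1+\alpha)r_*.
$$

The identity $F(U)=0$ was shown in Remark 2.1.

**Colors.** Write $\chi(a)=(\chi(a_1),\dots,\chi(a_\ell))$. Partition $\Omega$ into the classes $\Omega_\sigma=\{a:\chi(a)=\sigma\}$, for all $\sigma\in Q^\ell$.

Fix $v\in V_i$ and colors $(\sigma_k)_{k\ne i}$. Count the positions containing $v$ whose other indices have these colors. This count has mean at most $\Delta_i/q^{\ell-1}$. Recoloring an index $v'\neq v$ changes it by at most the number of positions containing both $v$ and $v'$. The squares of these numbers sum to at most $\ell D\Delta_i$.

By McDiarmid's bounded differences inequality and (3), the count exceeds $\bar\Delta_i$ with probability at most

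$$
\exp\Big(-\frac{2\beta^2\Delta_i}{\ell Dq^{2\ell-2}}\Big)\le\exp(-c\beta^6r_*/D)\le e^{-\Lambda}.
$$

At most $\ell N$ indices occur in $\Omega$. So, except with probability $\ell q^{\ell-1}Ne^{-\Lambda}$, every class satisfies the bounds of Assumption 1 with parameters $\bar\Delta_i$ and $D$. Fix such a coloring.

**The Gram matrices.** Let $\bar Z_i^{(j)}$ be the matrix $Z_i$ of (5), formed from $(\xi_{vj})_v$ with $\bar\Delta_i$ in place of $\Delta_i$. Since $\prod_{k\ne i}w_k^2=1/\bar\Delta_i$, substituting (4) into (2) gives $K_i(U)=\sum_{j\le R}Y_{ij}$, where

$$
Y_{ij}(a,b)=\bar Z_i^{(j)}(a,b)\Big(\mathbf 1[\chi(a)=\chi(b)]+q^{-(\ell-2)/\ell}\,\mathbf 1\Big[\sum_k\chi(a_k)=\sum_k\chi(b_k)\Big]\Big).\tag{14}
$$

The two terms come from the two families of columns. Each is a Gram matrix, and so is positive semidefinite.

**Lower bound.** Drop the second term in (14) and sum over $i$ and $j$. The result is block diagonal, and its block on $\Omega_\sigma$ is the matrix $S_R$ for that class. Proposition 4.2 applies to each nonempty class, with $\bar r$ in place of $r_*$. A union bound gives $\sum_iK_i(U)\succeq\mu I$, except with probability

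$$
\sum_\sigma2|\Omega_\sigma|e^{-\Lambda}=2Ne^{-\Lambda}.
$$

**Upper bound.** The entries of $\bar Z_i^{(j)}$ have size at most $3^{\ell-1}/\bar\Delta_i$. In any row of (14), the first term has at most $\bar\Delta_i$ nonzero entries and the second has at most $q^{\ell-2}\bar\Delta_i$. Bounding the norm by the largest absolute row sum gives

$$
\|Y_{ij}\|\le M:=2\cdot3^{\ell-1}q^{(\ell-1)(\ell-2)/\ell}.
$$

Also $\sum_j\mathbb EY_{ij}\preceq(2R/\bar\Delta_i)I\preceq3I$.

For fixed $i$, the matrices $Y_{ij}$ are independent. Apply Proposition A.3 to $Y_{ij}/M$, using $e^x-1\le2x$ on $[0,1]$. Except with probability $Ne^{-\Lambda}$,

$$
\|K_i(U)\|\le6+M\Lambda\le L.
$$

The total failure probability is at most $(\ell q^{\ell-1}+2+\ell)Ne^{-\Lambda}\le\ell q^\ell Ne^{-\Lambda}=\delta$. ∎
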